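# A short proof of the convergence rates in nonparametric concurrent regression

Claude

*Autonomous unpublished manuscript*

Zhai, Wang and Wang established convergence rates for a penalized least squares estimate in a concurrent regression model with functional inputs. We give a short, self-contained proof of their theorem. One deterministic inequality bounds the distance from any function to a penalized minimizer by its residual in the normal equation. Two substitutions in this inequality give the sampling error and the approximation error, and the risk bound follows. As in the original theorem, the data are independent and identically distributed, the response has a finite second moment, the tuning parameters are nonrandom, and the risk attains its minimum on the model space. If there are several minimizers, the limit is the one with the smallest penalty. The condition $n\lambda^6\to\infty$ on the smoothing parameter $\lambda\to0$ is weakened to $\liminf n\lambda^5>0$.

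**Keywords and phrases:** Concurrent regression, Convergence rate, Penalized least squares, Reproducing kernel Hilbert space.

## 1. INTRODUCTION

Regression with curves as responses and covariates has a large literature [7], and reproducing kernel Hilbert spaces (RKHS) are a standard tool for fitting regression functions without parametric assumptions [2]. Prompted by data on stroke rehabilitation and on fertility, [12] introduced the nonparametric concurrent regression model (NCRM)

$$y_i(t)=f(t,\boldsymbol x_i(t,\cdot))+\epsilon_i(t),\quad i=1,\dots,n, \tag{1}$$

in which the response at time $t$ depends on a vector of curves recorded at that time.

They estimated $f$ by penalized least squares in a smoothing spline ANOVA space $\mathcal H$. Write $\hat f$ for the estimate and $f_{P,\lambda}$ for its population version. Let $f^*$ minimize the risk $R_P$ over $\mathcal H$; its existence is presupposed. The main result of [12], their Theorem 3, concerns independent and identically distributed (iid) data whose responses have a finite second moment. It states that if $\lambda\to0$ and $n\lambda^6\to\infty$, then

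$$\begin{aligned}
|R_P(\hat f)-R_P(f^*)|&=O_p(\lambda),\\
\|\hat f-f_{P,\lambda}\|_{\mathcal H}&=O_p(\lambda^{3/2}),\\
\|f_{P,\lambda}-f^*\|_{\mathcal H}&=o_p(1).
\end{aligned} \tag{2}$$

The proof in [12] derives a local Lipschitz bound for the loss and passes to auxiliary measures on an enlarged sample space. It then draws on six results of [9] about representation, stability, concentration and approximation. Those results are formulated for a penalty equal to the whole squared norm, whereas the NCRM penalty vanishes on linear functions of $t$.

Shorter arguments are known when the whole norm is penalized. For bounded scalar responses, [8] controlled the sampling error by inserting the population solution into the empirical normal equation. The work closest to ours is [6], which did the same for Hilbert-valued responses with a finite second moment and deduced a risk bound. It does not treat an unpenalized subspace or the third assertion of (2). Assertions of that type belong to Tikhonov regularization, where they are usually proved by spectral theory or weak compactness [1]. In related directions, [5] gave an elementary analysis of the prediction risk of well-specified scalar ridge regression, and [10] studied unpenalized features through a residual kernel.

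In this paper we obtain all of (2) from one inequality, under the assumptions of [12] and with $\liminf n\lambda^5>0$ in place of $n\lambda^6\to\infty$. The simplification has three parts. First, the unpenalized functions depend on $t$ alone, so every single covariate path controls their norm. This gives the inequality for the population and for every sample at once. Second, the same inequality yields both the sampling error and the approximation error, so no separate theory is needed for the latter. Third, an exact formula for the excess risk replaces the Lipschitz bound. We use no spectral theorem, compactness argument or representer theorem, and the only probabilistic tools are the variance of a sample mean and Markov's inequality.

The individual devices are not new. Our calculations for the sampling error and the risk follow [8, 6]. Our lower bound on the penalized quadratic form is an instance of the complementation condition of [4]. Approximating by elements in the range of an operator is familiar from ergodic theorems for resolvents [11, Section VIII.4] and from approximate source conditions [3]. What we add is their combination into a single short argument for the full theorem, unpenalized subspace included.

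Section 2 describes the model space, Section 3 states the inequality, and Section 4 states the convergence theorem. The Appendix contains the proofs.

## 2. MODEL AND MODEL SPACE

Let $\mathcal X\subset L^2[0,1]$ and $\mathcal M=[0,1]\times\mathcal X^q$, and write $\|\cdot\|_2$ for the norm of $L^2[0,1]$. The covariate $\boldsymbol x$ is a jointly measurable random path $t\mapsto\boldsymbol x(t,\cdot)\in\mathcal X^q$, and the response $y$ is a random element of $L^2[0,1]$. We observe $n$ iid copies $(\boldsymbol x_i,y_i)$ of $(\boldsymbol x,y)\sim P$ and assume throughout that

$$|P|_2:=E\|y\|_2^2<\infty.$$

Model (1) need not be correctly specified.

Let $k_r=B_r/r!$ be the scaled Bernoulli polynomials, so that $k_1(t)=t-1/2$. Define the cubic spline kernel and the Gaussian kernel

$$S(t,t')=k_2(t)k_2(t')-k_4(|t-t'|),\qquad G(\boldsymbol u,\boldsymbol u')=\exp\Big\{-\frac12\sum_{j=1}^q\|u_j-u_j'\|_2^2\Big\}.$$

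The model space of [12] is the orthogonal direct sum $\mathcal H=\mathcal H_0\oplus\cdots\oplus\mathcal H_4$ of the RKHSs on $\mathcal M$ with kernels

$$K_0=1+k_1(t)k_1(t'),\quad K_1=S,\quad K_2=G,\quad K_3=k_1(t)k_1(t')G,\quad K_4=SG.$$

An element $f$ is specified by its components $f_v\in\mathcal H_v$ and takes the value $\sum_v f_v(z)$ at $z\in\mathcal M$. The kernels are continuous and $\mathcal M$ is a separable metric space. Hence $\mathcal H$ is separable and its elements are continuous, and in particular measurable.

Fix weights $\theta_1,\dots,\theta_4>0$. We work with the norm

$$\|f\|^2=\|f_0\|_{\mathcal H_0}^2+\sum_{v=1}^4\theta_v^{-1}\|f_v\|_{\mathcal H_v}^2$$

and its inner product $\langle\cdot,\cdot\rangle$. This norm is equivalent to $\|\cdot\|_{\mathcal H}$, which is the case $\theta_v\equiv1$. The map $\Pi f=f-f_0$ is an orthogonal projection, and the penalty of [12] is $\|\Pi f\|^2$.

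For a covariate path $\boldsymbol x$, define $A_{\boldsymbol x}:\mathcal H\to L^2[0,1]$ by

$$(A_{\boldsymbol x}f)(t)=f(t,\boldsymbol x(t,\cdot)).$$

We need two properties of this operator. Put $\kappa^2=\sup_z\{K_0(z,z)+\sum_{v=1}^4\theta_vK_v(z,z)\}$, so that $1\le\kappa<\infty$. The reproducing property and the Cauchy–Schwarz inequality give $|f(z)|\le\kappa\|f\|$, and hence

$$\|A_{\boldsymbol x}f\|_2\le\kappa\|f\|,\qquad f\in\mathcal H. \tag{3}$$

Next, any $f_0=d_1+d_2k_1\in\mathcal H_0$ has $\|f_0\|^2=d_1^2+d_2^2$ and, whatever the path, $\|A_{\boldsymbol x}f_0\|_2^2=d_1^2+d_2^2/12$. Hence

$$\|f_0\|^2\le12\|A_{\boldsymbol x}f_0\|_2^2,\qquad f_0\in\mathcal H_0. \tag{4}$$

## 3. ESTIMATION

Let $D$ be the empirical distribution of the sample. For $Q\in\{P,D\}$, define

$$R_Q(f)=E_Q\|y-A_{\boldsymbol x}f\|_2^2,\qquad f_{Q,\lambda}=\arg\min_{f\in\mathcal H}\big\{R_Q(f)+\lambda\|\Pi f\|^2\big\}.$$

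The estimate studied in Theorem 3 of [12] is $\hat f=f_{D,\lambda}$.

Let $A_{\boldsymbol x}^*$ be the adjoint of $A_{\boldsymbol x}$, and set

$$T_Qf=E_Q[A_{\boldsymbol x}^*A_{\boldsymbol x}f],\qquad b_Q=E_Q[A_{\boldsymbol x}^*y].$$

These expectations exist by (3). The operator $T_Q$ is bounded and self-adjoint, with $\langle T_Qf,f\rangle=E_Q\|A_{\boldsymbol x}f\|_2^2$, and

$$R_Q(f)=R_Q(0)-2\langle b_Q,f\rangle+\langle T_Qf,f\rangle. \tag{5}$$

The following lemma says that a function that nearly solves the normal equation is close to the minimizer. We write $c=25\kappa^2$.

**Lemma 1.** *Let $Q\in\{P,D\}$ and $0<\lambda\le1$. Then $f_{Q,\lambda}$ exists, is unique, and solves $(T_Q+\lambda\Pi)f_{Q,\lambda}=b_Q$. For every $g\in\mathcal H$,*

$$\|f_{Q,\lambda}-g\|\le\frac c\lambda\,\|b_Q-T_Qg-\lambda\Pi g\|. \tag{6}$$

## 4. STATISTICAL PROPERTIES

As in [12], we suppose that $R_P$ attains its minimum on $\mathcal H$. If there is more than one minimizer, $f^*$ denotes the one with the smallest penalty $\|\Pi f\|^2$. Remark 1 in the Appendix shows that it is well defined.

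**Theorem 1.** *Assume that the data are iid with $|P|_2<\infty$ and that $R_P$ attains its minimum on $\mathcal H$. Let the weights $\theta_v$ be fixed and let $\lambda\in(0,1]$ be nonrandom. Then*

*(i)* $\;E\|\hat f-f_{P,\lambda}\|^2\le c^2\kappa^2|P|_2/(n\lambda^2)$,

*(ii)* $\;\|f_{P,\lambda}-f^*\|\to0$ *as* $\lambda\to0$,

*(iii)* $\;0\le R_P(\hat f)-R_P(f^*)\le2\kappa^2\|\hat f-f_{P,\lambda}\|^2+2\lambda\big(\|\Pi f^*\|^2-\|\Pi f_{P,\lambda}\|^2\big)$.

*Consequently, all three assertions in (2) hold when $\lambda\to0$ and $\liminf_{n\to\infty}n\lambda^5>0$, and the first holds with $o_p(\lambda)$ in place of $O_p(\lambda)$.*

Since $n\lambda^6\to\infty$ forces $n\lambda^5\to\infty$, Theorem 1 contains Theorem 3 of [12]. Parts (i)–(iii) also allow smaller $\lambda$. For example, $\lambda=n^{-1/3}$ gives $\|\hat f-f^*\|_{\mathcal H}=o_p(1)$ and an excess risk of order $O_p(n^{-1/3})$. We do not claim that this rate is optimal.

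The convention for $f^*$ loses no generality. By (ii), the third assertion of (2) is false for every other minimizer. Ties can occur: if $\boldsymbol x(t,\cdot)\equiv\boldsymbol u_0$, then adding a multiple of $1-G(\boldsymbol u_0,\cdot)$ to $f$ leaves the risk unchanged.

## APPENDIX

We use two textbook facts about a bounded self-adjoint operator $M$ on a Hilbert space.

(a) If $\langle Mh,h\rangle\ge m\|h\|^2$ for all $h$ and some $m>0$, then $M$ is invertible and $\|M^{-1}\|\le1/m$.

(b) The range of $M$ is dense in $(\ker M)^\perp$.

*Proof of Lemma 1.* Let $h\in\mathcal H$ and $h_0=h-\Pi h$. By (4) and (3), for every path $\boldsymbol x$,

$$\|h_0\|^2\le12\|A_{\boldsymbol x}h-A_{\boldsymbol x}\Pi h\|_2^2\le24\|A_{\boldsymbol x}h\|_2^2+24\kappa^2\|\Pi h\|^2.$$

Add $\|\Pi h\|^2$ to both sides and average over $Q$. With $M=T_Q+\lambda\Pi$, and since $\lambda\le1\le\kappa$,

$$\|h\|^2\le c\big(\langle T_Qh,h\rangle+\|\Pi h\|^2\big)\le\frac c\lambda\langle Mh,h\rangle. \tag{7}$$

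By (a), $M$ is invertible and $\|M^{-1}\|\le c/\lambda$. By (5), the penalized risk at $M^{-1}b_Q+h$ exceeds its value at $M^{-1}b_Q$ by $\langle Mh,h\rangle$. Thus $f_{Q,\lambda}=M^{-1}b_Q$ is the unique minimizer, and $f_{Q,\lambda}-g=M^{-1}(b_Q-Mg)$ gives (6). $\square$

*Proof of Theorem 1.* Write $f_\lambda=f_{P,\lambda}$ and $T=T_P$.

(i) *Take $Q=D$ and $g=f_\lambda$ in (6).* The vectors $\xi_i=A_{\boldsymbol x_i}^*(y_i-A_{\boldsymbol x_i}f_\lambda)$ are iid with mean $b_P-Tf_\lambda=\lambda\Pi f_\lambda$. The residual is therefore a centered sample mean:

$$b_D-T_Df_\lambda-\lambda\Pi f_\lambda=\frac1n\sum_{i=1}^n(\xi_i-E\xi_i).$$

Its expected squared norm is at most $E\|\xi_1\|^2/n$. By (3) and the minimizing property of $f_\lambda$,

$$E\|\xi_1\|^2\le\kappa^2R_P(f_\lambda)\le\kappa^2R_P(0)=\kappa^2|P|_2.$$

Now (6) gives (i).

(ii) *Take $Q=P$ and $g=f^*-\lambda w$ in (6), with $w\in\mathcal H$ arbitrary.* By (5), the minimizers of $R_P$ are the solutions of $Tf=b_P$. The residual is therefore $\lambda(Tw-\Pi f^*+\lambda\Pi w)$, and (6) with the triangle inequality gives

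$$\|f_\lambda-f^*\|\le c\|Tw-\Pi f^*\|+(c+1)\lambda\|w\|. \tag{8}$$

If $h\in\ker T$, then $f^*+sh$ minimizes $R_P$ for every real $s$. So $\|\Pi(f^*+sh)\|^2$ is smallest at $s=0$, which means $\langle\Pi f^*,h\rangle=0$. By (b), we can choose $w$ to make $\|Tw-\Pi f^*\|$ as small as we please. Fixing such a $w$ and letting $\lambda\to0$ in (8) proves (ii).

(iii) By (5) and $Tf^*=b_P$, every $f\in\mathcal H$ satisfies

$$R_P(f)-R_P(f^*)=E_P\|A_{\boldsymbol x}(f-f^*)\|_2^2.$$

Splitting $\hat f-f^*$ as $(\hat f-f_\lambda)+(f_\lambda-f^*)$ and using (3), we get

$$0\le R_P(\hat f)-R_P(f^*)\le2\kappa^2\|\hat f-f_\lambda\|^2+2\{R_P(f_\lambda)-R_P(f^*)\}.$$

The term in braces is at most $\lambda(\|\Pi f^*\|^2-\|\Pi f_\lambda\|^2)$, because $f_\lambda$ minimizes the penalized risk. This proves (iii).

Finally, let $\lambda\to0$ with $\liminf n\lambda^5>0$. By (i) and Markov's inequality,

$$\|\hat f-f_\lambda\|=O_p(n^{-1/2}\lambda^{-1})=O_p(\lambda^{3/2}).$$

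By (ii), the right side of (iii) is then $O_p(\lambda^3)+o(\lambda)=o_p(\lambda)$. Together with (ii) and the equivalence of the two norms, this gives (2). $\square$

**Remark 1.** We check that $f^*$ is well defined and that $\hat f$ is measurable.

The minimizers of $R_P$ form a coset $f^\circ+N$, where $N=\ker T_P$. On $N$, the first inequality in (7) reads $\|h\|^2\le c\|\Pi h\|^2$. So $\Pi$ is injective on $N$ and $\Pi N$ is closed. Projecting $-\Pi f^\circ$ onto $\Pi N$ therefore yields a unique minimizer with the smallest penalty.

By (3) and (7), the map $g\mapsto g+(b_D-T_Dg-\lambda\Pi g)/(\kappa^2+1)$ is a contraction with fixed point $\hat f$. Its iterates starting from $0$ are measurable functions of the data, and so is their limit $\hat f$.
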